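# A short proof of componentwise fast convergence for a parameterized Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gould, Orban, Sartenaer and Toint showed that a path-following variant of Newton's method attains a prescribed Q-order, which may be arbitrarily close to two, in every component in which the path has a nonzero tangent. A short proof of their theorem is given. As in their work, the iterates are assumed to accumulate at a nonsingular root, the derivatives are Lipschitz continuous, the perturbation and its derivative in the variables vanish at the root, and the Jacobian errors and tolerances are controlled by the path parameter. The path is never constructed. One Taylor estimate at the root, used three times, replaces the implicit-function theorem and the chain of lemmas built on it. The condition on the parameter exponents is imposed along every subsequence converging to the root, and an example shows that one such subsequence is not enough.

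**Key words.** nonlinear equations, path-following methods, inexact Newton methods, componentwise convergence

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, with components $f_j$ and Jacobian matrix $J$, and let $x^*$ be a solution of

$$F(x)=0. \tag{1.1}$$

The standing assumptions on this root are as follows.

**A1.** The matrix $J_*=J(x^*)$ is invertible.

**A2.** $J$ is Lipschitz continuous near $x^*$.

Newton's method then converges locally at a Q-quadratic rate in norm, but an individual component of the error need not decrease at every iteration [8, Example 1.1]. Gould, Orban, Sartenaer and Toint [8] remedy this by approximately solving perturbed systems $F(x)=h(x,\mu)$ for values $\mu^k$ decreasing to zero. Their main result, [8, Theorem 3.1], states that under the assumptions recalled in §2 and §3 the iterates satisfy

$$x^{k+1}=x^*+\mu^kx'+o(\mu^k) \tag{1.2}$$

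for a fixed vector $x'$. Every component with $x'_i\neq0$ therefore converges at the rate chosen for $\mu^k$. Their proof passes through eight lemmas and two applications of the implicit-function theorem.

Results of this kind originate in the study of interior methods [4,7]. Armand and Benoist [1] show that primal-dual iterates become tangent to the central path, and Armand, Benoist and Dussault [2] extend this to inexact solution of the Newton system. Heeman and Forsgren [9] obtain componentwise estimates for higher-order extrapolation, again through the implicit-function theorem. Obara, Okuno and Takeda [10] carry the analysis of [7] over to manifolds. These works concern primal-dual systems. We know of no proof other than that in [8] for the general theorem, which allows an $x$-dependent perturbation, approximate Jacobians and inexact linear solves together.

In this paper we prove that theorem by comparing the iterates directly with the ray $x^*+\mu x'$. Up to second-order terms, the residual $F(x)-h(x,\mu)$ equals $J_*$ times the displacement from the point $x^*+\mu x'$. This one fact locates the current iterate, locates the Newton point, and shows that the Newton point is accepted. The ingredients are classical: the Taylor bound for Lipschitz Jacobians [6], the splitting of the error in an inexact Newton step [5], and a capture argument of the type found in [3, §1.2]. The algorithm and the expansion (1.2) are due to [8]. Our contribution is the shorter derivation.

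Two points in the original statement need to be made precise. First, its condition on the exponents is written along a subsequence "of interest", but its proof also uses the condition along other subsequences converging to $x^*$. We impose it along all of them, because the theorem is false if it is imposed along only one (see the Appendix). Second, its closing assertion of superlinear convergence holds exactly when $\mu^k$ decreases superlinearly, which the hypotheses do not force. Apart from these points, our hypotheses are weaker than those of [8] and our remainder is sharper.

We write $\|\cdot\|$ for a norm on $\mathbb R^n$ and for the induced matrix norm. Superscripts $k$ are iteration indices. The symbols $O$, $o$ and $\Theta$ refer to $k\to\infty$, possibly within a stated index set. Their constants are independent of $k$, and for vectors they apply to the norm. The *Q-order* of a positive sequence $a^k\to0$ is the supremum of the numbers $p$ for which $a^{k+1}/(a^k)^p$ is bounded.

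Section 2 recalls the algorithm, and §3 contains the whole proof. We compare it with earlier arguments in §4 and conclude in §5.

## 2. The parameterized Newton iteration

The perturbation $h:\mathbb R^n\times\mathbb R_+\to\mathbb R^n$ is subject to two conditions.

**A3.** Near $(x^*,0)$, $h$ has Lipschitz continuous derivatives in $x$ and $\mu$.

**A4.** $h(x^*,0)=0$ and $\nabla_xh(x^*,0)=0$.

Assumption **A4** in [8] also contains a nonvanishing condition on $h$, which we do not need. We set

$$R(x,\mu)=F(x)-h(x,\mu),\qquad F'=\nabla_\mu h(x^*,0),\qquad x'=J_*^{-1}F'.$$

The method of [8] uses positive sequences $\{\mu^k\}$, $\{\epsilon^k\}$ and $\{\eta^k\}$ that decrease strictly to zero, and approximations $G(x^k)$ of $J(x^k)$.

> **Algorithm 2.1: Path-following iteration of [8]**
>
> Choose $x^1$, $\mu^0>0$ and $\epsilon^0>\|R(x^1,\mu^0)\|$. For $k=1,2,\dots$, do the following.
>
> **Step 1** [*Parameters*]. Select $\mu^k$, $\epsilon^k$ and $\eta^k$.
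>
> **Step 2** [*Newton point*]. Set $x_{\rm S}^k=x^k+s^k$, where
> $$G(x^k)s^k=-R(x^k,\mu^k)+r^k,\qquad \|r^k\|\le\eta^k. \tag{2.1}$$
>
> **Step 3** [*Inner iteration*]. Run any inner method whose first iterate is $x_{\rm S}^k$, and let $x^{k+1}$ be its first iterate with
> $$\|R(x^{k+1},\mu^k)\|\le\epsilon^k. \tag{2.2}$$

In particular, $x^{k+1}=x_{\rm S}^k$ whenever $\|R(x_{\rm S}^k,\mu^k)\|\le\epsilon^k$. As in [8], we study an infinite sequence produced by the algorithm, and we require the following accuracy of $G$.

**A5.** For some $\kappa_{\rm G}>0$, and whenever $x^k$ is close enough to $x^*$,
$$\|[G(x^k)-J(x^k)]s^k\|\le\kappa_{\rm G}\,\mu^{k-1}\|s^k\|.$$

## 3. Fast local convergence

The parameters follow the rules of [8], namely

$$\mu^{k+1}=\tau_\mu^k(\mu^k)^{\theta_\mu^k},\qquad \epsilon^k=\tau_\epsilon^k(\mu^k)^{\theta_\epsilon^k},\qquad \eta^k=\tau_\eta^k(\mu^k)^{\theta_\eta^k}, \tag{3.1}$$

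where all the factors $\tau$ lie in a fixed interval $[\tau_{\min},\tau_{\max}]\subset(0,\infty)$ and all the exponents $\theta$ are at least one. Thus $\epsilon^k=O(\mu^k)$. Errors will be measured by

$$\rho^k=\eta^k+(\mu^{k-1})^2 .$$

By **A2**–**A4**, the function $R$ vanishes at $(x^*,0)$, has derivative $[\,J_*\ \ {-F'}\,]$ there, and has a Lipschitz continuous derivative nearby. Integrating this derivative along the segment from $(x^*,0)$ to $(x,\mu)$ gives constants $\kappa,\delta>0$ such that

$$R(x,\mu)=J_*(x-x^*-\mu x')+E(x,\mu),\qquad \|E(x,\mu)\|\le\kappa\left(\|x-x^*\|^2+\mu^2\right) \tag{3.2}$$

whenever $\|x-x^*\|\le\delta$ and $0\le\mu\le\delta$. We reduce $\delta$ so that $\kappa\delta\|J_*^{-1}\|\le\frac12$, and define

$$\mathcal K_\delta=\{k \mid \|x^k-x^*\|\le\delta\}.$$

This set is infinite if $x^*$ is a limit point of the iterates. The following lemma contains all the analysis.

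**Lemma 3.1.** *Let **A1**–**A5** hold, and let $x^*$ be a limit point of a sequence $\{x^k\}$ generated by Algorithm 2.1 with the rules (3.1). Then, as $k\to\infty$ in $\mathcal K_\delta$,*

(a) $x^k-x^*=O(\mu^{k-1})$,

(b) $x_{\rm S}^k-x^*-\mu^kx'=O(\rho^k)$,

(c) $R(x_{\rm S}^k,\mu^k)=O(\rho^k)$.

*Proof.* (a) The stopping rule (2.2) gives $\|R(x^k,\mu^{k-1})\|\le\epsilon^{k-1}=O(\mu^{k-1})$. Hence (3.2) at $(x^k,\mu^{k-1})$ and the choice of $\delta$ yield

$$\|x^k-x^*\|\le O(\mu^{k-1})+\kappa\|J_*^{-1}\|\,\|x^k-x^*\|^2\le O(\mu^{k-1})+\tfrac12\|x^k-x^*\|,$$

which proves (a).

(b) Let $d^k=x_{\rm S}^k-x^*-\mu^kx'$. Substituting (3.2) at $(x^k,\mu^k)$ into (2.1) gives the identity

$$J_*d^k=r^k-E(x^k,\mu^k)+[J_*-G(x^k)]s^k. \tag{3.3}$$

By (a) and $\mu^k<\mu^{k-1}$, the first two terms on the right are $O(\rho^k)$. By (a), **A2** and **A5**, the third is $O(\mu^{k-1})\|s^k\|$. Moreover, $s^k=d^k+\mu^kx'-(x^k-x^*)=d^k+O(\mu^{k-1})$. Since $J_*$ is invertible, it follows that

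$$\|d^k\|\le O(\rho^k)+O(\mu^{k-1})\|d^k\|.$$

The coefficient of $\|d^k\|$ on the right tends to zero, so $d^k=O(\rho^k)$.

(c) By (b), $x_{\rm S}^k-x^*=O(\rho^k+\mu^k)$, which tends to zero. Thus (3.2) applies at $(x_{\rm S}^k,\mu^k)$ and gives

$$R(x_{\rm S}^k,\mu^k)=J_*d^k+O\left((\rho^k)^2+(\mu^k)^2\right)=O(\rho^k).\qquad\blacksquare$$

The remaining assumption serves to make $\rho^k$ negligible compared with the stopping tolerance.

**A6.** Every infinite index set $\mathcal K$ with $\{x^k\}_{k\in\mathcal K}\to x^*$ satisfies

$$\liminf_{k\to\infty,\ k\in\mathcal K}\ \frac{\min(2,\theta_\eta^k)}{\theta_\epsilon^k\,\theta_\mu^{k-1}}>1. \tag{3.4}$$

In particular, **A6** holds if (3.4) holds along all the integers, which is a condition on the user's parameters alone. Inequality (3.4) is the last of the four that make up **A6** in [8]. We do not assume the other three.

**Lemma 3.2.** *Under the rules (3.1), if (3.4) holds along $\mathcal K$, then $\theta_\mu^{k-1}\le2$ for large $k\in\mathcal K$, and $\rho^k=o(\epsilon^k)$ along $\mathcal K$.*

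*Proof.* Let $p^k=\theta_\epsilon^k\theta_\mu^{k-1}\ge1$. There is a $\nu>0$ such that $p^k+\nu\le\min(2,\theta_\eta^k)$ for large $k\in\mathcal K$. In particular, $\theta_\epsilon^k$ and $\theta_\mu^{k-1}$ lie in $[1,2]$. Since $\mu^k<\mu^{k-1}<1$ for large $k$, (3.1) gives

$$\epsilon^k=\tau_\epsilon^k(\tau_\mu^{k-1})^{\theta_\epsilon^k}(\mu^{k-1})^{p^k}=\Theta\left((\mu^{k-1})^{p^k}\right),\qquad \rho^k\le(1+\tau_{\max})(\mu^{k-1})^{p^k+\nu}.$$

Hence $\rho^k/\epsilon^k=O((\mu^{k-1})^\nu)\to0$. ∎

We can now prove the main theorem of [8].

**Theorem 3.1.** *Let **A1**–**A6** hold, and let $x^*$ be a limit point of a sequence $\{x^k\}$ generated by Algorithm 2.1 with the rules (3.1). Then the whole sequence converges to $x^*$, $x^{k+1}=x_{\rm S}^k$ for all large $k$, and*

(i) $x^{k+1}=x^*+\mu^kx'+O(\rho^k)$, *where* $\rho^k=o(\mu^k)$;

(ii) $\dfrac{\|x^{k+1}-x^*\|}{\|x^k-x^*\|^{\theta_\mu^{k-1}}}=\Theta(1)$ *if* $x'\ne0$;

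(iii) $\dfrac{|x_i^{k+1}-x_i^*|}{|x_i^k-x_i^*|^{\theta_\mu^{k-1}}}=\Theta(1)$ *for every $i$ with* $x_i'\ne0$.

*The errors in* (ii) *and* (iii) *have Q-order $\liminf_k\theta_\mu^k$. They converge Q-superlinearly if and only if $\mu^k/\mu^{k-1}\to0$, and so in particular if $\liminf_k\theta_\mu^k>1$.*

*Proof.* By Lemma 3.1(a), $\{x^k\}_{k\in\mathcal K_\delta}\to x^*$, so **A6** and Lemma 3.2 apply along $\mathcal K_\delta$. Lemma 3.1(c) then gives $R(x_{\rm S}^k,\mu^k)=o(\epsilon^k)$, and therefore $x^{k+1}=x_{\rm S}^k$ for large $k\in\mathcal K_\delta$. By Lemma 3.1(b), these points tend to $x^*$. Hence every sufficiently large $k\in\mathcal K_\delta$ has $k+1\in\mathcal K_\delta$. Being infinite, $\mathcal K_\delta$ contains all large integers, and both lemmas hold along the whole sequence. This proves convergence and (i), because $\rho^k=o(\epsilon^k)=o(\mu^k)$.

Now let $a^k$ be one of the errors in (ii) or (iii). By (i),

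$$a^{k+1}=(c+o(1))\,\mu^k \tag{3.5}$$

with $c=\|x'\|>0$ or $c=|x_i'|>0$. As $1\le\theta_\mu^{k-1}\le2$ for large $k$,

$$\frac{a^{k+1}}{(a^k)^{\theta_\mu^{k-1}}}=\Theta\left(\frac{\mu^k}{(\mu^{k-1})^{\theta_\mu^{k-1}}}\right)=\Theta(\tau_\mu^{k-1})=\Theta(1),$$

which proves (ii) and (iii). It follows that $a^{k+1}/(a^k)^p=\Theta\big((a^k)^{\theta_\mu^{k-1}-p}\big)$. This tends to zero if $p<\liminf_k\theta_\mu^k$ and is unbounded if $p>\liminf_k\theta_\mu^k$, which gives the Q-order. Finally, (3.5) shows that $a^{k+1}/a^k=(1+o(1))\,\mu^k/\mu^{k-1}$. ∎

The companion result for the residuals, [8, Theorem 3.2], follows at once.

**Theorem 3.2.** *Under the hypotheses of Theorem 3.1, $F(x^{k+1})=\mu^kF'+O(\rho^k)$. The conclusions of that theorem on quotients and rates also hold for $\|F(x^k)\|$ if $F'\neq0$, and for $|f_j(x^k)|$ if $F'_j\ne0$.*

*Proof.* By **A2** and Theorem 3.1(i),

$$F(x^{k+1})=J_*(x^{k+1}-x^*)+O\left((\mu^k)^2\right)=\mu^kF'+O(\rho^k).$$

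Thus each of the stated quantities satisfies (3.5) with some $c>0$, and the argument following (3.5) applies unchanged. ∎

## 4. Discussion

We first indicate where the savings arise. In [8], Lemmas 3.1–3.3 construct the path and a family of implicit functions, and use the latter to bound $\|x^k-x^*\|$. Here that bound is the single inequality in the proof of Lemma 3.1(a). Lemmas 3.4–3.8 of [8] then estimate $G(x^k)s^k$, the step, the new residual, and the positions of $x^k$ and $x^{k+1}$ in turn. The identity (3.3) reverses this order. It gives the position of the Newton point first, without a separate bound on the step, and the residual is then read off from (3.2). The induction over enlarged subsequences is also unnecessary, because the fixed set $\mathcal K_\delta$ already contains the tail of every subsequence converging to $x^*$.

The implicit function used in [9] serves a purpose there, since higher-order extrapolation requires its derivatives. The argument above shows that a first-order method can be analyzed without it. Estimates that hold at every iterate in a neighbourhood of the solution also appear in [10], where the step is bounded separately, as in [8].

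We next comment on **A6**. Of the three inequalities in [8] that we omitted, $\limsup\theta_\mu^{k-1}<2$ and $\liminf\theta_\eta^k>1$ follow from (3.4). The third, $\liminf\theta_\epsilon^k>1$, is not needed. Tolerances of the same order as $\mu^k$ are therefore allowed, as they are for primal-dual systems in [9,10]. If (3.4) is known along only one subsequence $\{x^k\}_{k\in\mathcal K}\to x^*$, Lemmas 3.1 and 3.2 still give $x^{k+1}=x_{\rm S}^k$ and Theorem 3.1(i) for large $k\in\mathcal K$. The Appendix shows that (i) may then fail at the other indices.

Finally, [8] describes the rate in terms of $\limsup_k\theta_\mu^k$. This agrees with the Q-order in Theorem 3.1 when the exponents converge. In general it describes only the fastest iterations. For any $\theta\in(1,2)$, the constant exponents $(\theta_\mu,\theta_\epsilon,\theta_\eta)=(\theta,1,2)$ satisfy **A6** and give Q-order $\theta$. On the other hand, the exponents $(1,\frac32,2)$ with $\tau_\mu^k=\frac12$ satisfy all four inequalities of [8], and (3.5) then gives linear convergence with ratio $\frac12$. This is why Theorem 3.1 attaches a condition to superlinearity.

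## 5. Conclusion

Under **A1**–**A6**, the componentwise convergence theorem of Gould, Orban, Sartenaer and Toint follows from the Taylor estimate (3.2), applied at the previous stopping test, at the Newton equation and at the next stopping test. The proof retains $x$-dependent perturbations, approximate Jacobians, inexact linear solves and an arbitrary inner iteration. It also sharpens the remainder in (1.2) to $O(\eta^k+(\mu^{k-1})^2)$.

## Appendix

We justify the quantifier in **A6**. The following example plays no part in the proofs above.

**Example A.1.** Let $n=1$, $F(x)=x$, $h(x,\mu)=\mu$ and $G=1$, so that $x^*=0$ and $x'=1$. Assumptions **A1**–**A5** hold, including the nonvanishing condition of [8]. Take all factors $\tau$ equal to one and $x^1=\mu^0=\epsilon^0=\eta^0=\frac12$. For $k\ge1$, choose

$$(\theta_\mu^{k-1},\theta_\epsilon^k,\theta_\eta^k,r^k)=\begin{cases}(\frac32,\ \frac65,\ 2,\ 0)&\text{for even }k,\\[2pt] (3,\ 1,\ 1,\ -\mu^k)&\text{for odd }k.\end{cases}$$

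The sequence $\{\mu^k\}$ decreases strictly to zero, and so do both tolerances. Indeed, for odd $k$ they equal $(\mu^{k-1})^3$, which is below their previous values. For even $k$ they are smaller than $\mu^k$, while their previous values equal $\mu^{k-1}$.

Equation (2.1) gives $x_{\rm S}^k=\mu^k+r^k$, so $R(x_{\rm S}^k,\mu^k)=r^k$. Since $|r^k|\le\min(\eta^k,\epsilon^k)$, every Newton point is admissible and is accepted. Thus

$$x^{k+1}=\mu^k\ \text{ for even }k,\qquad x^{k+1}=0\ \text{ for odd }k.$$

Along the even indices, $x^k\to x^*$ and all four exponent inequalities of [8] hold, the quotient in (3.4) being $10/9$. Nevertheless, (1.2) fails along the odd indices, and the quotients in Theorem 3.1(ii) and (iii) are zero there. □
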